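# SHARP BOUNDS ON THE FAILURE OF STRONG STATIONARITY FOR CARDINALITY-CONSTRAINED PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minima of the continuous reformulation of a cardinality-constrained problem are strongly stationary under a tailored Guignard constraint qualification. The known proof needs that no constraint, apart from complementarity, involves both the original variables $x$ and the auxiliary variables $y$. We determine how much of this result survives when $r$ such mixed constraints are present. Under the corresponding Guignard condition, some M-stationary multiplier violates strong stationarity in at most $r$ bi-active indices, and this bound is sharp. If the cardinality constraint is replaced by a hereditary family of admissible supports, modeled by its convex hull, then the bound holds for all problem data exactly when the family is a matroid. For general constraints on $y$, suppose that there are $q$ bi-active indices and that the linearization cone in $y$ has generators with at most $w$ nonzero bi-active components. Then the worst-case number of unavoidable violations is exactly $\min\{q,rw\}$ for M-stationary multipliers and exactly $\min\{q,rw,\lfloor (q+r)/2\rfloor\}$ for weakly stationary multipliers.

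**Key Words:** Cardinality constraints, complementarity constraints, strong stationarity, M-stationarity, matroids, Borsuk–Ulam theorem.

## 1 Introduction

Our starting point is the cardinality-constrained problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ \|x\|_0\le\kappa, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x\in\mathbb R^n$ and $\kappa<n$ is a positive integer. Its continuous reformulation from [2] is the case $r=0$, $f=f(x)$ of the program

$$
\begin{aligned}
\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad & g(x)\le 0,\\
& c_j(x,y)\le 0\quad\forall j=1,\dots,r,\\
& e^Ty\ge n-\kappa,\quad 0\le y\le e,\\
& x_iy_i=0\quad\forall i=1,\dots,n.
\end{aligned}\tag{2}
$$

We call the $c_j$ *mixed constraints*. They appear as soon as the choice of the support consumes a resource. For example, a budget with fixed transaction costs $\varphi_i\ge0$, cf. [8], takes the form $e^Tx+\sum_i\varphi_i(1-y_i)\le b$.

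Červinka, Kanzow, and Schwartz [3, Theorems 3.7 and 4.2] proved that, for the reformulation of (1), a weak tailored constraint qualification (CC-GCQ) is equivalent to the standard Guignard condition. It therefore makes every local minimum strongly stationary. Nothing similar holds for general mathematical programs with complementarity constraints (MPCCs), even with linear data [11]. The proof in [3] combines the $x$-part of one multiplier with the $y$-part of another, and this step is no longer available when $r\ge1$.

Strong stationarity imposes one requirement on the multipliers for each bi-active index, that is, each $i$ with $x_i^*=y_i^*=0$. We ask how many of these requirements must be given up, and call this number the *defect*. For linearized B-stationary points, and hence for local minima satisfying CC-GCQ, we obtain the following answers.

- For (2), some M-stationary multiplier has defect at most $r$, however degenerate the constraints on $x$ are. The value $r$ is attained.
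- If the constraints on $y$ describe the convex hull associated with a hereditary family of supports, the same bound holds for all data if and only if the family is a matroid. Here the data may include an objective depending on $y$ and additional continuous variables.
- For arbitrary constraints on $y$ of *width* at most $w$ (Definition 3.5), and $q$ bi-active indices, the exact worst-case defects are

$$\min\{q,rw\}\ \text{ for M-stationary multipliers},\qquad \min\Big\{q,\,rw,\,\Big\lfloor\frac{q+r}{2}\Big\rfloor\Big\}\ \text{ for weakly stationary multipliers}.$$

In particular, for large width, a single mixed constraint can force every M-stationary multiplier to violate all $q$ requirements. Nevertheless, some weakly stationary multiplier then satisfies at least $(q-1)/2$ of them.

M-stationarity under a Guignard-type condition is known for all disjunctive programs [4]. For MPCCs, Harder [6] applied the Poincaré–Miranda theorem to convex combinations of piecewise multipliers and showed that one may also prescribe one sign in each bi-active pair. We build on this idea. The closest quantitative result that we know is Gfrerer's strong M-stationarity [5], which bounds the defect by the rank deficiency of all active gradients. That deficiency can be arbitrarily large for fixed $r$, and it does not enter our bounds. A scale of stationarity concepts for (2) with $r=0$ is studied in [7].

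Section 2 fixes the general setting, and Section 3 introduces the defect and the width. Section 4 contains the upper bounds, the matching examples, and the characterization of matroids. Section 5 relates these results to MPCCs.

Notation: $e$ is the vector of ones, $e_i$ is the $i$-th unit vector, and $e_S:=\sum_{i\in S}e_i$. The support of a vector $v$ is $\operatorname{supp}v$. The polar of a cone $K$ is $K^\circ:=\{v\mid v^Td\le0\ \forall d\in K\}$.

## 2 Preliminaries

We work with the following generalization of (2):

$$
\begin{aligned}
\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad & g(x)\le0,\quad a(y)\le 0,\quad c(x,y)\le0,\\
& y_i\ge0,\quad x_iy_i=0\quad\forall i=1,\dots,n.
\end{aligned}\tag{3}
$$

Here $x\in\mathbb R^{n_1}$ and $y\in\mathbb R^{n_2}$ with $n_1,n_2\ge n$, so both groups may contain unpaired variables. All functions are continuously differentiable. Equations are represented by pairs of inequalities, and a mixed equation counts as one mixed constraint.

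Fix a feasible point $z^*=(x^*,y^*)$ and write $\nabla f(z^*)=(f_x,f_y)$. The set $\{1,\dots,n\}$ is partitioned into

$$I_{\pm0}:=\{i\mid x_i^*\ne0\},\qquad I_{0+}:=\{i\mid y_i^*>0\},\qquad I_{00}:=\{i\mid x_i^*=y_i^*=0\},$$

and we put $q:=|I_{00}|$. With $j$ running through the respective active constraints, define the polyhedral cones

$$
\begin{aligned}
K_x&:=\{d_x\mid \nabla g_j(x^*)^Td_x\le0,\ \ d_{x,i}=0\ (i\in I_{0+})\},\\
K_y&:=\{d_y\mid \nabla a_j(y^*)^Td_y\le0,\ \ d_{y,i}=0\ (i\in I_{\pm0})\},\\
K_y^+&:=\{d_y\in K_y\mid d_{y,i}\ge0\ (i\in I_{00})\},\\
K_c&:=\{d=(d_x,d_y)\mid \nabla c_j(z^*)^Td\le0\}.
\end{aligned}
$$

The standard linearization cone of (3) is $\mathcal L:=K_c\cap(K_x\times K_y^+)$. As in [3], let

$$\mathcal L^{CC}:=\{d\in\mathcal L\mid d_{x,i}d_{y,i}=0\ \ \forall i\in I_{00}\}.$$

**Definition 2.1** *Let $\mathcal T$ be the Bouligand tangent cone of the feasible set of (3) at $z^*$. The point $z^*$*

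(a) *satisfies* CC-GCQ *if $\mathcal T^\circ=(\mathcal L^{CC})^\circ$;*

(b) *is (linearized)* B-stationary *if $\nabla f(z^*)^Td\ge0$ for all $d\in\mathcal L^{CC}$.*

A local minimum satisfies $-\nabla f(z^*)\in\mathcal T^\circ$, so it is B-stationary under CC-GCQ. The inclusion $\mathcal T\subseteq\mathcal L^{CC}$ always holds. If $g,a,c$ are affine, then $z^*+\tau d$ is feasible for each $d\in\mathcal L^{CC}$ and all small $\tau>0$. In this case CC-GCQ is therefore automatic.

Besides Brouwer's fixed point theorem, we use two classical results.

**Lemma 2.2**

(a) (Farkas) *The polar of a finite intersection of polyhedral cones is the sum of their polars.*

(b) (Borsuk–Ulam, see [9]) *A continuous map from the unit sphere of $\mathbb R^{r+1}$ to an affine space of dimension at most $r$ takes equal values at some pair of antipodal points.*

A nonempty family $\mathcal F$ of subsets of $\{1,\dots,n\}$ is *hereditary* if it is closed under taking subsets. We call it a *matroid* if it is the family of independent sets of a matroid. The next two facts can be found in [12, Chapters 39 and 40].

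**Lemma 2.3** *Let $\mathcal F$ be hereditary.*

(a) *$\mathcal F$ is a matroid if and only if, for all $S,S'\in\mathcal F$ with $|S\setminus S'|=1$ and $|S'\setminus S|=2$, there is an $i\in S'\setminus S$ with $S\cup\{i\}\in\mathcal F$.*

(b) *If $\mathcal F$ is a matroid, then each edge of $\operatorname{conv}\{e_S\mid S\in\mathcal F\}$ is parallel to a vector $e_i$ or $e_i-e_j$.*

## 3 Multipliers, Defect, and Width

### 3.1 Multipliers and Their Defect

It is convenient to collect the contribution of all mixed constraints to the gradient of the Lagrangian in a single vector $\xi$.

**Definition 3.1** *A* W-multiplier *at $z^*$ is a triple $(\xi,\gamma,\nu)$, where $\xi=(\xi_x,\xi_y)$ and the vectors $\gamma\in\mathbb R^{n_1}$, $\nu\in\mathbb R^{n_2}$ vanish outside $I_{00}$, such that*

$$\xi\in K_c^\circ,\qquad -(f_x+\xi_x+\gamma)\in K_x^\circ,\qquad -(f_y+\xi_y-\nu)\in K_y^\circ. \tag{4}$$

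*It is an* M-multiplier *if $\gamma_i\nu_i=0$ for all $i\in I_{00}$. An index $i\in I_{00}$ is* strong *if $\gamma_i=0$ and $\nu_i\ge0$. The* defect *of a multiplier is the number of indices in $I_{00}$ that are not strong. The smallest defects among all W-multipliers and among all M-multipliers are denoted by $D_W(z^*)$ and $D_M(z^*)$.*

Clearly $D_W\le D_M$. Expanding the polars by Lemma 2.2 (a) shows that (4) is the usual system of weak stationarity. It also shows that a multiplier of defect zero exists exactly when $z^*$ is a KKT point of (3), i.e., strongly stationary. For the reformulation of (1), one can always take $\nu=0$, so both W- and M-stationarity reduce to the M-stationarity of [3].

**Lemma 3.2**

(a) *The W-multipliers form a convex set. If $(\xi,\gamma,\nu)$ and $(\xi,\gamma',\nu')$ are W-multipliers, then so is $(\xi,\gamma,\nu')$.*

(b) *Every W-multiplier satisfies*

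$$(f_y+\xi_y)^Td_y\ge\nu^Td_y\qquad\forall d_y\in K_y, \tag{5}$$

$$\nabla f(z^*)^Td\ge-\gamma^Td_x+\nu^Td_y\qquad\forall d\in\mathcal L. \tag{6}$$

**Proof:** The conditions in (4) are convex, and none contains both $\gamma$ and $\nu$. This gives (a). Inequality (5) restates the third condition. For $d\in\mathcal L$, the other two give $-\xi^Td\ge0$ and $(f_x+\xi_x)^Td_x\ge-\gamma^Td_x$. Adding these to (5) yields (6). $\square$

**Proposition 3.3** *Let $z^*$ be B-stationary. For every $I\subseteq I_{00}$ there is a W-multiplier $m^I=(\xi^I,\gamma^I,\nu^I)$ with*

$$\gamma_i^I=0\quad\forall i\notin I,\qquad\qquad \nu_i^I\ge0\quad\forall i\in I.$$

**Proof:** Consider the cone of all $d\in K_c\cap(K_x\times K_y)$ with $d_{x,i}=0$, $d_{y,i}\ge0$ for $i\in I$ and $d_{y,i}=0$ for $i\in I_{00}\setminus I$. It is contained in $\mathcal L^{CC}$, so its polar contains $-\nabla f(z^*)$. By Lemma 2.2 (a),

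$$-\nabla f(z^*)\in \xi^I+(\gamma^I,-\nu^I)+K_x^\circ\times K_y^\circ$$

for some $\xi^I\in K_c^\circ$ and some $\gamma^I,\nu^I$ of the required form. $\square$

The mixed constraints enter our upper bounds only through the following property.

**Definition 3.4** *The point $z^*$ is* $r$-coupled *if the components $\xi$ of all W-multipliers lie in an affine subspace $A$ of dimension at most $r$.*

The cone $K_c^\circ$ lies in the span of the gradients of the active mixed constraints. Hence every feasible point of a problem with at most $r$ mixed constraints is $r$-coupled.

### 3.2 The Width of the Constraints on $y$

**Definition 3.5** *The* width *at $z^*$ is the least integer $w\ge 0$ such that $K_y^+$ is generated, as a convex cone, by finitely many vectors that each have at most $w$ nonzero components in $I_{00}$.*

The width is at most $q$, and it depends neither on $g$ nor on $c$. To compute it for (2), associate with a hereditary family $\mathcal F$ the polytope

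$$Y_{\mathcal F}:=\operatorname{conv}\{e-e_S\mid S\in\mathcal F\}.$$

A vector $x\in\mathbb R^n$ has its support in $\mathcal F$ if and only if some $y\in Y_{\mathcal F}$ satisfies $x_iy_i=0$ for all $i$. We say that (3) is *of type $\mathcal F$* if $n_2=n$ and $a(y)\le0$ is a system of affine inequalities describing $Y_{\mathcal F}$. Program (2) is of this type for the matroid $\mathcal F=\{S\mid |S|\le\kappa\}$.

**Lemma 3.6** *If (3) is of type $\mathcal F$ for a matroid $\mathcal F$, then the width is at most one at every feasible point.*

**Proof:** Let $F$ be the smallest face of $Y_{\mathcal F}$ containing $y^*$, and let $v$ be a vertex of $F$. The tangent cone $T$ of $Y_{\mathcal F}$ at $y^*$ is the sum of the tangent cone at $v$ and the linear span of $F-v$. Both summands are generated by vectors parallel to edges of $Y_{\mathcal F}$. By Lemma 2.3 (b), $T$ thus has generators of the form $\pm e_i$ or $e_i-e_j$.

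Each such generator has at most one positive component. Since $Y_{\mathcal F}\subseteq\mathbb R^n_+$, its components in $I_{00}\cup I_{\pm0}$ are nonnegative. Hence it has at most one nonzero component in $I_{00}$. Finally, $K_y^+=\{d\in T\mid d_i=0\ (i\in I_{\pm0})\}$ is a face of $T$, so it is generated by a subset of these generators. $\square$

## 4 Stationarity Conditions

We first prove two upper bounds on the defect. We then show that together they are optimal for all values of the parameters, and that the bound $r$ characterizes matroids.

### 4.1 Upper Bounds

The first proof uses a fixed point problem with one variable for each generator of $K_y^+$. Its equations depend on $\xi$ alone, so after a generic perturbation at most $r$ of them can hold at once.

**Theorem 4.1** *Let $z^*$ be B-stationary for (3), $r$-coupled, and of width at most $w$. Then there is an M-multiplier with $\nu\ge0$ and $\|\gamma\|_0\le rw$. In particular,*

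$$D_M(z^*)\le\min\{q,rw\}.$$

**Proof:** Let $d^1,\dots,d^N$ generate $K_y^+$, where each set $T_k:=\{i\in I_{00}\mid d^k_i>0\}$ has at most $w$ elements. For $R\subseteq\{1,\dots,N\}$, put $T(R):=\bigcup_{k\in R}T_k$. Using the multipliers of Proposition 3.3, define for $t\in[0,1]^N$

$$\big(\xi(t),\gamma(t),\nu(t)\big):=\sum_{R\subseteq\{1,\dots,N\}}\ \prod_{k\in R}t_k\prod_{k\notin R}(1-t_k)\ m^{T(R)}.$$

This convex combination is a W-multiplier and depends continuously on $t$. Only sets $R\subseteq\operatorname{supp}t$ have positive weight, hence

$$\operatorname{supp}\gamma(t)\subseteq T(\operatorname{supp}t). \tag{7}$$

Introduce the affine functions $\sigma_k(\xi):=(f_y+\xi_y)^Td^k$. If $t_k=1$, then every set $R$ of positive weight contains $k$, so $\nu_i(t)\ge0$ for $i\in T_k$. Together with (5), this shows

$$t_k=1\quad\Longrightarrow\quad\sigma_k(\xi(t))\ge0. \tag{8}$$

Let $A$ be the affine subspace from Definition 3.4. Call $\varepsilon\in\mathbb R^N$ *generic* if no $\xi\in A$ satisfies more than $r$ of the equations $\sigma_k(\xi)+\varepsilon_k=0$. For each $R$ with $|R|=r+1$, the image of $A$ under $(-\sigma_k)_{k\in R}$ is a proper affine subspace of $\mathbb R^{r+1}$. Therefore almost every $\varepsilon$ is generic.

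Take a generic $\varepsilon$ with positive components. By Brouwer's theorem there is a $t\in[0,1]^N$ with

$$t_k=\max\big\{0,\ \min\{1,\ t_k-\sigma_k(\xi(t))-\varepsilon_k\}\big\}\qquad\forall k.$$

Because of (8) and $\varepsilon_k>0$, no component of $t$ equals one. Consequently $\sigma_k(\xi(t))+\varepsilon_k\ge0$ for all $k$, with equality whenever $t_k>0$. Genericity now gives $\|t\|_0\le r$.

Let $\varepsilon\to0$ along a sequence of such vectors, and let $t^*$ be an accumulation point of the corresponding fixed points. With $\xi^*:=\xi(t^*)$, we obtain

$$\|t^*\|_0\le r,\qquad \sigma_k(\xi^*)\ge0\quad\forall k,\qquad \sigma_k(\xi^*)=0\quad\forall k\in\operatorname{supp}t^*. \tag{9}$$

The middle statement says that $-(f_y+\xi_y^*)\in(K_y^+)^\circ$. By Lemma 2.2 (a), there is a $\nu^*\ge0$, supported in $I_{00}$, with $-(f_y+\xi_y^*-\nu^*)\in K_y^\circ$. Thus $(\xi^*,\gamma(t^*),\nu^*)$ is a W-multiplier. For $k\in\operatorname{supp}t^*$, (5) and (9) yield

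$$0=\sigma_k(\xi^*)\ge\sum_{i\in T_k}\nu_i^*d_i^k,$$

so $\nu^*$ vanishes on $T_k$. Hence $\nu^*$ vanishes on $T(\operatorname{supp}t^*)$, a set of at most $rw$ indices. By (7), $\gamma(t^*)$ vanishes outside this set. This proves all assertions. $\square$

Combining Theorem 4.1 with Lemma 3.6 gives the following result. Its case $r=0$ contains [3, Theorem 4.2].

**Corollary 4.2** *Let $z^*$ be a local minimum of (2) satisfying CC-GCQ. Then $D_M(z^*)\le r$. Moreover, $z^*$ is a KKT point of the program obtained from (2) by appending at most $r$ suitable equations $x_i=0$ with $i\in I_{00}$.*

For large width, Theorem 4.1 guarantees no strong index. The exchange argument of [3] can still be used, in the form of Lemma 3.2 (a), provided that we find two sufficiently different multipliers with the same $\xi$. The Borsuk–Ulam theorem supplies them. The placement of the indices on the moment curve is borrowed from Gale's lemma, as used in Bárány's proof of Kneser's conjecture [1, 9].

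**Theorem 4.3** *Let $z^*$ be B-stationary for (3) and $r$-coupled. Then there are two W-multipliers with the same component $\xi$ such that all but at most $r$ bi-active indices are strong for at least one of them. In particular,*

$$D_W(z^*)\le\Big\lfloor\frac{q+r}2\Big\rfloor.$$

**Proof:** For $q\le r$ any W-multiplier will do, so let $q>r$. For $t\in[-1,1]^{I_{00}}$, define the W-multiplier

$$\big(\xi(t),\gamma(t),\nu(t)\big):=\sum_{I\subseteq I_{00}}\ \prod_{i\in I}\frac{1+t_i}2\prod_{i\in I_{00}\setminus I}\frac{1-t_i}2\ m^I .$$

Proposition 3.3 implies

$$t_i=1\ \Longrightarrow\ \nu_i(t)\ge0,\qquad\qquad t_i=-1\ \Longrightarrow\ \gamma_i(t)=0. \tag{10}$$

For a unit vector $p=(p_0,\dots,p_r)\in\mathbb R^{r+1}$ and $i\in I_{00}$, put $\ell_i(p):=p_0+p_1i+\dots+p_ri^r$. A nonzero polynomial of degree at most $r$ has at most $r$ roots. So the $(r+1)$-st smallest of the numbers $|\ell_i(p)|$ is a positive continuous function on the unit sphere, and it has a minimum $\eta>0$. Define

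$$t_i(p):=\max\big\{-1,\ \min\{1,\ \ell_i(p)/\eta\}\big\}.$$

The map $p\mapsto t(p)$ is continuous and odd, and at most $r$ components of $t(p)$ differ from $\pm1$.

We apply Lemma 2.2 (b) to $p\mapsto\xi(t(p))\in A$ and obtain a vector $t=t(p)$ with $\xi(t)=\xi(-t)=:\xi$. By Lemma 3.2 (a), both

$$\big(\xi,\gamma(-t),\nu(t)\big)\qquad\text{and}\qquad\big(\xi,\gamma(t),\nu(-t)\big)$$

are W-multipliers. By (10), each index with $t_i=1$ is strong for the first, and each index with $t_i=-1$ is strong for the second. One of the two therefore has at least $\lceil(q-r)/2\rceil$ strong indices. $\square$

### 4.2 Sharpness of the Bounds

We begin with program (2). Each block of the following example is in the spirit of the linear counterexample of Scheel and Scholtes [11], and each mixed constraint is a budget with a fixed cost.

**Example 4.4** Let $r\ge1$, $n=2r+1$, and $\kappa=2r$. Consider (2) with objective $\sum_{j=1}^r(x_{r+j}-x_j)$ and the constraints

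$$x_{r+j}\ge1,\qquad x_j+(1-y_j)\le x_{r+j}\qquad\forall j=1,\dots,r.$$

At a feasible point we have $x_j=0$ or $y_j=0$, and in both cases $x_{r+j}-x_j\ge1$. Hence $x^*=e_{\{r+1,\dots,2r\}}$, $y^*=e_n$ is a global minimum, with $I_{00}=\{1,\dots,r\}$.

For each $j\in I_{00}$, the direction $d=(e_j,e_j)$ lies in $\mathcal L$ and satisfies $\nabla f(z^*)^Td=-1$. By (6), every W-multiplier has $\nu_j-\gamma_j\le-1$, so $j$ is never strong. Thus $D_W=D_M=r$, and Corollary 4.2 is sharp.

The functions $g,a,c$ are affine, so CC-GCQ holds. The standard Guignard condition fails because $z^*$ is not a KKT point. The equivalence in [3, Theorem 3.7] is therefore lost already for $r=1$. $\Diamond$

The next family provides the lower bounds for general width.

**Example 4.5** Let $q,w\ge1$, and let $Q_1,\dots,Q_s$ be disjoint nonempty subsets of $\{1,\dots,q\}$. The first group of variables is $(x,u)\in\mathbb R^q\times\mathbb R^s$, and the second is $(y,v)\in\mathbb R^q\times\mathbb R^s$. Consider

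$$
\begin{aligned}
\min\ \sum_{j=1}^s\sum_{i\in Q_j}(u_j-x_i-y_i)\quad\text{s.t.}\quad
& x_i\le u_j,\quad y_i\le v_j &&\forall i\in Q_j,\ \forall j,\\
& \textstyle\sum_{i\in Q_j}y_i\le w\,v_j &&\forall j,\\
& v_j\le u_j &&\forall j,\\
& x_i\ge0,\quad y_i\ge0,\quad x_iy_i=0 &&\forall i=1,\dots,q.
\end{aligned}
$$

Only the $s$ constraints $v_j\le u_j$ are mixed. Feasibility gives $x_i+y_i=\max\{x_i,y_i\}\le u_j$ for $i\in Q_j$. Hence the origin is a global minimum. It is B-stationary and has $q$ bi-active indices.

The cone $K_y^+$ is a product of half-lines, one for each index outside the sets $Q_j$, and of the cones over the polytopes

$$\Big\{y\in[0,1]^{Q_j}\ \Big|\ \sum_{i\in Q_j} y_i\le w\Big\}\times\{v_j=1\}.$$

The $y$-parts of the vertices of these polytopes are binary vectors with at most $w$ ones. So the width is at most $w$.

Now take $I,J\subseteq Q_j$ with $|J|\le w$. The direction with components $x=e_I$, $y=e_J$, $u=v=e_j$ belongs to $\mathcal L$, and the objective has derivative $|Q_j|-|I|-|J|$ along it. By (6), every W-multiplier therefore satisfies

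$$\gamma_i=0\ \ (i\in I)\quad\text{and}\quad\nu_i\ge0\ \ (i\in J)\qquad\Longrightarrow\qquad |I|+|J|\le|Q_j|. \tag{11}$$

This has two consequences.

(a) *If $|Q_j|\le w$, then no M-multiplier has a strong index in $Q_j$.* Indeed, the sets $I=\{i\in Q_j\mid\gamma_i=0\}$ and $J=\{i\in Q_j\mid\nu_i\ge0\}$ cover $Q_j$. By (11), they are disjoint.

(b) *If $|Q_j|=2k-1$ with $k\le w$, then every W-multiplier has at least $k$ indices in $Q_j$ that are not strong.* Otherwise $Q_j$ contains a set of $k$ strong indices, and taking this set as both $I$ and $J$ contradicts (11). $\Diamond$

**Theorem 4.6** *Let $q,r,w\ge1$ be integers. Among all B-stationary points with $q$ bi-active indices and width at most $w$, of all programs (3) with at most $r$ mixed constraints,*

$$\max D_M=\min\{q,rw\},\qquad\qquad \max D_W=\min\Big\{q,\,rw,\,\Big\lfloor\frac{q+r}2\Big\rfloor\Big\}.$$

*Both maxima are attained at global minima of programs with affine $f,g,a,c$.*

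**Proof:** The upper bounds follow from Theorems 4.1 and 4.3 together with $D_W\le D_M$.

For the first lower bound, split $\min\{q,rw\}$ of the $q$ indices into at most $r$ sets $Q_j$ of size at most $w$, and apply Example 4.5 (a).

For the second, let $D$ be the claimed value and $s:=\min\{r,D\}$. Then $s\le D\le sw$, so $D=k_1+\dots+k_s$ with integers $1\le k_j\le w$. Furthermore,

$$\sum_{j=1}^s(2k_j-1)=2D-s\le q.$$

For $s=r$ this follows from $D\le(q+r)/2$, and for $s=D$ it follows from $D\le q$. We can therefore choose disjoint sets $Q_j$ with $|Q_j|=2k_j-1$. Example 4.5 (b) gives $D_W\ge D$. $\square$

### 4.3 A Characterization of Matroids

We finally identify the constraints on the support for which the bound of Corollary 4.2 persists. In the following statement, $f$ may depend on $y$, and any $n_1\ge n$ is allowed.

**Theorem 4.7** *For a hereditary family $\mathcal F$, the following are equivalent:*

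(a) *$\mathcal F$ is a matroid.*

(b) *For every $r$ and every program (3) of type $\mathcal F$ with $r$ mixed constraints, each B-stationary point has $D_M\le r$.*

(c) *For every program (3) of type $\mathcal F$ with affine $f,g,c$ and one mixed constraint, each global minimum has $D_M\le1$.*

**Proof:** Theorem 4.1 and Lemma 3.6 show that (a) implies (b). Statement (b) implies (c), since minima are B-stationary when $g,a,c$ are affine.

Suppose that $\mathcal F$ is not a matroid. By Lemma 2.3 (a), after renumbering, there is a set $C$ disjoint from $\{1,2,3\}$ with

$$C\cup\{1,2\}\in\mathcal F,\quad C\cup\{3\}\in\mathcal F,\quad C\cup\{1,3\}\notin\mathcal F,\quad C\cup\{2,3\}\notin\mathcal F.$$

Add a scalar variable $u$ to the first group, and consider

$$
\begin{aligned}
\min\ 2u-x_1-x_2-y_1-y_2\quad\text{s.t.}\quad & x_i=1\ (i\in C),\quad x_1\le u,\quad x_2\le u,\\
& y_1+y_2+y_3-1\le u,\\
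& y\in Y_{\mathcal F},\quad x_iy_i=0\quad\forall i=1,\dots,n.
\end{aligned}
$$

A feasible $y$ vanishes on $C$, so it is a convex combination of vectors $e-e_S$ with $C\subseteq S\in\mathcal F$. No such $S$ contains $\{1,3\}$ or $\{2,3\}$. Hence $y_1+y_3\ge1$ and $y_2+y_3\ge1$, and the mixed constraint gives $y_1,y_2\le u$. By complementarity, $x_i+y_i\le u$ for $i=1,2$, so the objective is nonnegative. Therefore

$$x^*=e_C,\qquad u^*=0,\qquad y^*=e-e_{C\cup\{1,2\}}$$

is a global minimum, and $I_{00}=\{1,2\}$.

The directions from $y^*$ to the vertices belonging to $C\cup\{2\}$, $C\cup\{1\}$, and $C\cup\{3\}$ are $e_1$, $e_2$, and $e_1+e_2-e_3$. Each has component sum one. Thus, for every $I\subseteq\{1,2\}$ and every nonempty $J\subseteq\{1,2\}$, there is a direction in $\mathcal L$ with $d_x=e_I$, $d_u=1$, and $d_y$ equal to $e_J$ on $I_{00}$. The objective has derivative $2-|I|-|J|$ along it.

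Assume that some M-multiplier has a strong index. Then $I:=\{i\in I_{00}\mid\gamma_i=0\}$ and $J:=\{i\in I_{00}\mid\nu_i\ge0\}$ cover $\{1,2\}$ and intersect. Hence $|I|+|J|\ge3$, which contradicts (6). So $D_M=2$, and (c) fails. $\square$

## 5 Comparison with MPCCs

Suppose that $g(x)\le0$ includes the conditions $x_i\ge0$ for $i=1,\dots,n$. Then (3) is an MPCC, and its weak stationarity system has a multiplier pair $(\mu_i,\nu_i)$ for each bi-active pair $x_i\ge0$, $y_i\ge0$. In the usual terminology, see [3, Definition 5.1], strong stationarity at the index $i$ means $\mu_i,\nu_i\ge0$. M-stationarity means that $\mu_i\nu_i=0$ at each remaining bi-active index.

**Lemma 5.1** *For such programs, the upper bounds of Theorems 4.1 and 4.3 and the formulas of Theorem 4.6 also hold when defects are measured with the MPCC notions.*

**Proof:** Given a W-multiplier, let $\beta_i\ge0$ be the multiplier of $x_i\ge0$ in a representation of the second condition in (4). Then $\mu_i:=\beta_i-\gamma_i$, $i\in I_{00}$, defines a weakly stationary MPCC multiplier, and strong indices remain strong. For the multiplier of Theorem 4.1, every other bi-active index has $\nu_i=0$, so the result is M-stationary. This transfers the upper bounds.

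Conversely, an MPCC multiplier yields a W-multiplier through $\gamma_i:=\max\{-\mu_i,0\}$ and $\beta_i:=\max\{\mu_i,0\}$. The strong indices are the same, and M-stationarity implies $\gamma_i\nu_i=0$. This transfers the lower bounds of Example 4.5. $\square$

Now consider an arbitrary MPCC in a variable $z$, with pairs $G_i(z)\ge0$, $H_i(z)\ge0$, $G_i(z)H_i(z)=0$. Let $\mu$ and $\nu$ denote the multipliers of the bi-active functions $G_i$ and $H_i$, respectively.

**Corollary 5.2** *Let $z^*$ be a linearized B-stationary point of an MPCC. Suppose that the vectors $\nu$ occurring in its weak stationarity system lie in an affine space of dimension $r$. Then some M-stationary multiplier violates strong stationarity in at most $r$ indices.*

**Proof:** Replace each pair that is not bi-active by its active equation. For each bi-active pair, introduce slack variables $x_i=G_i(z)$ and $y_i=H_i(z)$, and impose the complementarity conditions on them. These changes preserve linearized B-stationarity and the multipliers $(\mu,\nu)$.

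The new program has the form (3) with the groups $(x,z)$ and $y$. Its width is at most one because $K_y^+$ is an orthant. Only the equations $y_i=H_i(z)$ are mixed. The third condition in (4) gives $\xi_y=\nu$, so $\xi=\sum_i\nu_i\nabla(y_i-H_i)$ is a linear function of $\nu$. The point is thus $r$-coupled, and Theorem 4.1 and Lemma 5.1 apply. $\square$

**Remark 5.3** (a) Let $\delta$ be the number of active gradients of an MPCC minus their rank. A strongly M-stationary multiplier in the sense of [5] is supported on a basis of the active gradients, and it has the strong signs whenever both gradients of a pair belong to this basis. Its defect is thus at most $\delta$.

The weak stationarity system is linear with a kernel of dimension $\delta$, so Corollary 5.2 always applies with some $r\le\delta$. It counts only the nonuniqueness of one multiplier per pair, and $G_i$ and $H_i$ may be interchanged separately in each pair. Partial independence conditions that make all indices strong go back to [10].

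(b) The parameters $r$ and $\delta$ can be far apart. In Example 4.5 with the single block $Q_1=\{1,\dots,q\}$, there are $4q+2$ active gradients in dimension $2q+2$. Hence $\delta\ge2q$, and the bound $\delta$ says nothing. Since $r=1$, our results give $D_M\le w$ and $D_W\le(q+1)/2$ for every objective for which the origin is B-stationary.

(c) The lower bounds persist under MPCC-MFCQ. In Example 4.5, the gradients of the paired variables are linearly independent, and the direction $x=y=0$, $v=e$, $u=2e$ strictly decreases all other constraint functions.

## 6 Final Remarks

The strong stationarity theorem of [3] is the case $r=0$ of an exact trade-off. For cardinality and other matroid constraints, each mixed constraint costs at most one bi-active index at a B-stationary point. For general constraints on $y$, the first mixed constraint can already cost about half of the indices, and all of them if M-stationarity is required.

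We have not determined the corresponding worst case for C-stationary multipliers of MPCCs. It lies between the two values of Theorem 4.6, so it is known whenever they agree, for instance when $w=1$. The remaining range is left open.
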